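\documentclass[10pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{pro}[thm]{Proposition}
\newtheorem{assump}{Assumption}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\dbw}{d_{\mathrm{BW}}}
\newcommand{\avg}{\frac1n\sum_{i=1}^n}
\DeclareMathOperator{\Tr}{Tr}

\title{A Short Proof of Low-Rank Matrix Recovery\\ by Bures-Wasserstein Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Maunu, Le Gouic and Rigollet on recovering a rank $r$ positive semidefinite matrix from $O(dr)$ Gaussian rank-one projections by Bures-Wasserstein gradient descent. The law of cosines replaces the Hessian estimates and the Riemannian optimization theory of the original argument. The proof works directly with the finite sample, covers every rank $r\ge1$, and gives a dimension-free rate. Two constants in the printed statement need correction, and we prove that both corrections are unavoidable.
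\end{abstract}

\section{Introduction}

Phase retrieval, covariance sketching and quantum state tomography all ask for a low-rank matrix given a few values of its quadratic form. In the basic model, one observes
\begin{equation}\label{eq:model}
y_i=x_i^\top Sx_i,\qquad i=1,\dots,n,
\end{equation}
where the vectors $x_i\in\R^d$ are known and $S$ is an unknown positive semidefinite (PSD) matrix of rank $r$.

\citet{MLR} found that, after whitening, $S$ is a Bures-Wasserstein (BW) barycenter of rank-one matrices built from the data. Their main result, Theorem~3, concerns $n\gtrsim dr$ Gaussian measurements with $r\ge3$. It says that the barycenter is unique and that BW gradient descent with step size $1$ converges to it locally at a linear rate. The proof passes through Euclidean strong convexity, a H\"older bound on the gradient, geodesic smoothness, local geodesic strong convexity, and a convergence theorem for Riemannian gradient descent. The gradient bound and the geodesic convexity are worked out for the population energy, and their sample versions are left to an analogy.

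In this work, we use none of these steps. A unit gradient step projects $n$ vectors onto spheres and then averages. The law of cosines shows that this lowers the squared distance to the solution by twice the energy gap, up to a small remainder. It then suffices to bound the gap from below, which uniqueness requires anyway.

\medskip
\noindent{\bf Main contributions.}
\begin{enumerate}
\item We prove an elementary one-step inequality for BW gradient descent. It needs no derivative estimates and holds even where the energy is not differentiable.
\item We deduce the recovery theorem for all $r\ge1$, with a rate of order $\lambda_r(S)/\Tr(S)$. The only outside inputs are textbook probability bounds. In particular, we quote no restricted isometry property (RIP).
\item We show that the convergence bound needs a prefactor, and that the exponent in the failure probability must depend on $S$.
\end{enumerate}

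\medskip
\noindent{\bf Related Work.}
The energy, the whitening and the algorithm are those of \citet{MLR}, whose arXiv version we follow. \citet{MA} treat real rank-one recovery with a smoothed algorithm and Hessian bounds. They report that the proceedings version of the theorem requires $r\ge5$. We know of no other proof for general rank. The barycenter rates of \citet{Chewi}, \citet{Altschuler} and \citet{Afham} assume positive definite inputs. \citet{McRae} studies the second-order critical points of the same loss in factored form.

In phase retrieval, the iteration is the alternating projection method of \citet{GS}, whose reading as gradient descent is classical \citep{Fienup}. The closest argument to ours is the local contraction proof of \citet{Waldspurger} for complex Gaussian phase retrieval. From it we take the idea of splitting the phase error into a main term and a term due to small measurements. That proof controls the main term with a separate concentration lemma. Here the main term is given exactly by the distance and the energy gap, at every rank.

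Our lower bound on the gap uses known ideas, which we reprove in the form needed. Lemma~\ref{lem:rip} is a variant of the $\ell_2/\ell_1$ bounds of \citet{CCG} and \citet{CZ}. Its proof is the small-ball method of \citet{Mendelson}, which was applied to rank-one measurements by \citet{Tropp}, \citet{KRT} and \citet{KKRT}. The last of these also gives uniqueness over the PSD cone. Counting negative eigenvalues for this purpose appears in \citet{WXT}, and inequality \eqref{eq:procrustes} is a version of \citet[Lemma~5.4]{Tu}.

\medskip
\noindent{\bf Notation.}
We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_*$ for the nuclear norm. The PSD cone is $\mathbb S_+^d$, and eigenvalues are ordered as $\lambda_1\ge\lambda_2\ge\cdots$. The letters $c,C$ denote positive absolute constants that may change from line to line.

\medskip
\noindent{\bf Outline.}
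Section~\ref{sec:approach} writes the energy and the algorithm in terms of matrix factors. Section~\ref{sec:theory} states the results, and Section~\ref{sec:lim} discusses their limitations. The proofs are in Appendix~\ref{app:proofs}.

\section{The Alternating Projection Approach}\label{sec:approach}

We first recall the barycenter energy in Section~\ref{subsec:energy}. Then, in Section~\ref{subsec:algo}, we express a gradient step through projections onto spheres.

\subsection{The Barycenter Energy}\label{subsec:energy}

Let $C_n=\avg x_ix_i^\top$. In our setting, $C_n$ is invertible and every $y_i$ is positive almost surely. Set
\[
z_i=C_n^{-1/2}x_i,\qquad S_n=C_n^{1/2}SC_n^{1/2},\qquad F(\Sigma)=\frac1{2n}\sum_{i=1}^n\dbw^2(\Sigma,y_iz_iz_i^\top),
\]
where $\dbw^2(A,B)=\Tr[A+B-2(A^{1/2}BA^{1/2})^{1/2}]$. Then $z_i^\top S_nz_i=y_i$ and $\avg z_iz_i^\top=I$. Hence the map $A\mapsto(A^\top z_i)_{i\le n}$ is an isometry and its adjoint is a contraction: for $A\in\R^{d\times r}$ and $b_i\in\R^r$,
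\begin{equation}\label{eq:bessel}
\avg\|A^\top z_i\|^2=\|A\|_F^2,\qquad \Big\|\avg z_ib_i^\top\Big\|_F^2\le\avg\|b_i\|^2.
\end{equation}
We have $\dbw^2(\Sigma,yzz^\top)=\Tr\Sigma+y\|z\|^2-2\sqrt{y\,z^\top\Sigma z}$ and $\Tr\Sigma=\avg z_i^\top\Sigma z_i$. Completing the square, as in \citet[Propositions~1 and~2]{MLR}, gives
\begin{equation}\label{eq:gap}
F(\Sigma)-F(S_n)=\frac1{2n}\sum_{i=1}^n\Big(\sqrt{z_i^\top\Sigma z_i}-\sqrt{y_i}\Big)^2.
\end{equation}

For $U\in\R^{d\times r}$, define the distance and the gap
\[
D(U)=\dbw(UU^\top,S_n),\qquad G(U)=F(UU^\top)-F(S_n).
\]
If $V\in\R^{d\times r}$ and $VV^\top=S_n$, then $D(U)^2=\|U\|_F^2+\|V\|_F^2-2\|U^\top V\|_*\le\|U-V\|_F^2$. Equality holds when $U^\top V$ is symmetric PSD, in which case we call $V$ \emph{aligned} with $U$. By the singular value decomposition, any factor becomes aligned after right multiplication by a suitable orthogonal matrix. Throughout, we write
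\[
H=U-V,\qquad u_i=U^\top z_i,\qquad v_i=V^\top z_i,\qquad h_i=u_i-v_i.
\]
Note that $\|v_i\|=\sqrt{y_i}$. Taking $V$ aligned, \eqref{eq:gap} and \eqref{eq:bessel} give
\begin{equation}\label{eq:upper}
2G(U)=\avg(\|u_i\|-\|v_i\|)^2\le\avg\|h_i\|^2=D(U)^2.
\end{equation}

\subsection{The Unit Step}\label{subsec:algo}

BW gradient descent with step size $1$ is the iteration $U_{k+1}=U_k^+$, where
\begin{equation}\label{eq:step}
U^+=\big(I-2\nabla F(UU^\top)\big)U=\avg z_ip_i^\top,\qquad p_i=\sqrt{y_i}\,\frac{u_i}{\|u_i\|}.
\end{equation}
Here $\nabla F$ is the Euclidean gradient; \citet{MLR} absorb the factor $2$ into it. The vector $p_i$ is the projection of $u_i$ onto the centered sphere through $v_i$. If $u_i=0$, we allow any $p_i$ with $\|p_i\|\le\sqrt{y_i}$, which covers every choice of subgradient. Since $V=\avg z_iv_i^\top$,
\begin{equation}\label{eq:error}
U^+-V=\avg z_i(p_i-v_i)^\top.
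\end{equation}

\section{Theoretical Results}\label{sec:theory}

We work under the same assumption as \citet{MLR}.

\begin{assump}\label{ass}
In \eqref{eq:model}, the $x_i$ are independent $N(0,I)$ vectors, and $S\in\mathbb S_+^d$ has rank $r$ with nonzero eigenvalues in $[m,M]$.
\end{assump}

Our rate is
\[
\mu=c_0\,\frac{\lambda_r(S)}{\Tr(S)}\ \ge\ \frac{c_0\,m}{rM},
\]
where $c_0$ is the absolute constant of Lemma~\ref{lem:growth}.

\begin{thm}\label{thm:main}
Let Assumption~\ref{ass} hold with $r\ge1$ and $n\ge Cdr$, and let $\delta\in(0,1]$.
\begin{enumerate}
\item With probability at least $1-e^{-cn}$, the only minimizer of $F$ on $\mathbb S_+^d$ is $S_n$.
\item With probability at least $1-e^{-cn}-\delta\min\{d,\,9^de^{-\mu n/256}\}$, the following holds for every $U_0\in\R^{d\times r}$ such that
\begin{equation}\label{eq:init}
F(U_0U_0^\top)-F(S_n)\le c\,\delta^4\mu^5\lambda_1(S)/d.
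\end{equation}
For all $k\ge0$, BW gradient descent with step size $1$ satisfies
\begin{equation}\label{eq:rate}
\dbw^2(U_kU_k^\top,S_n)\le(1-\mu)^k\,\dbw^2(U_0U_0^\top,S_n)\le\frac{(1-\mu)^k}{\mu}\big(F(U_0U_0^\top)-F(S_n)\big).
\end{equation}
\end{enumerate}
\end{thm}

The parameter $\delta$ trades the size of the neighborhood against the failure probability. The table lists three choices, each valid for all $n\ge Cdr$.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
\hline
$\delta$ & Threshold in \eqref{eq:init} & Failure probability\\
\hline
$9^{-d}/2$ & $c\,9^{-4d}\mu^5\lambda_1(S)/d$ & $e^{-c\mu n}$\\
$1/(4d)$ & $c\,\mu^5\lambda_1(S)/d^5$ & $e^{-c\mu n/d}$, and $e^{-c\mu n}$ once $n\ge C(M/m)dr$\\
$e^{-n}/d$ & $c\,e^{-4n}\mu^5\lambda_1(S)/d^5$ & $e^{-cn}$\\
\hline
\end{tabular}
\end{center}
The next two remarks compare this result with the original one.

\begin{rem}[The original statement]\label{rem:compare}
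Theorem~3 of \citet{MLR} is stated for $r\ge3$ and $n\gtrsim dr$, with probability $1-e^{-c_2n}$. Besides uniqueness, it asserts that
\begin{equation}\label{eq:printed}
\lambda_1(U_0U_0^\top)\le M,\quad G(U_0)\le\frac{c_1^5m^8r^2\beta^{10}}{6^5M^{15/2}d^5}
\quad\Longrightarrow\quad
D(U_k)^2\le(1-\mathcal C)^k\big(F(U_0U_0^\top)-F(S)\big).
\end{equation}
Here $\beta$ is an unspecified constant depending on $S$, and their proof takes $\mathcal C=c_1\beta^2m/(6M^{3/2})$. Either of the first two rows of the table gives this statement, corrected as in Remark~\ref{rem:correct}. Indeed, it suffices to take $\beta$ so small that the threshold in \eqref{eq:printed} is below ours and $\mathcal C\le\mu/2$. The hypotheses $r\ge3$ and $\lambda_1(U_0U_0^\top)\le M$ are not needed.

We also cover the particular $\beta$ in their strong convexity lemma for the population energy, which is at most $M^{1/4}/d$. With that choice, condition \eqref{eq:printed} is not scale invariant, so we compare at $M=1$. Their threshold is then $O(m^8r^2/d^{15})$ and their rate is $O(m/d^2)$. The second row gives $cm^5/(r^5d^5)$ and $c_0m/r$, which are at least as large up to absolute constants.
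\end{rem}

\begin{rem}[Two necessary corrections]\label{rem:correct}
First, the conclusion of \eqref{eq:printed} is false as printed. At $k=0$, \eqref{eq:gap} and \eqref{eq:upper} would give $D(U_0)^2\le G(U_0)\le D(U_0)^2/2$. We therefore read $F(S)$ as $F(S_n)$ and include a prefactor. Since $1-\mu\le(1-\mu/2)^2$, the bound without a prefactor does hold, with $\mathcal C=\mu/2$, for all $k\ge(2/\mu)\log(1/\mu)$.

Second, $c_2$ cannot be an absolute constant when the threshold is independent of $n$. Proposition~\ref{pro:lower} shows that $c_2\le3/(2r)$ when $S$ is a projection, $m=1$ and $M=2$. Our exponent $c\mu$ has this order.
\end{rem}

The proof of Theorem~\ref{thm:main} has three steps.
\begin{itemize}
\item The law of cosines gives $D(U^+)^2\le D(U)^2-2G(U)+8\|R_t\|D(U)^2$ whenever $2D(U)^2\le t^2$. The matrix $R_t$ does not depend on $U$.
\item A small-ball bound gives uniqueness and the quadratic growth $G\ge\mu D^2$.
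\item A Chernoff bound gives $\|R_t\|\le\mu/8$ for small $t$. Hence $D(U^+)^2\le(1-\mu)D(U)^2$.
\end{itemize}

The following proposition justifies the second correction. It plays no part in the proof of the theorem.

\begin{pro}\label{pro:lower}
Let $S$ be an orthogonal projection of rank $r<d$, and fix $\rho,K>0$ and $\mathcal C\in(0,1)$. As $n\to\infty$, with probability at least $\exp(-(\frac3{2r}+o(1))n)$, there exist $U_0$ and $k$ such that
\[
\lambda_1(U_0U_0^\top)\le2,\qquad G(U_0)\le\rho,\qquad D(U_k)^2>K(1-\mathcal C)^kG(U_0).
\]
\end{pro}

\section{Limitations}\label{sec:lim}

Like the original theorem, ours is local, and it assumes noiseless Gaussian measurements and a factor with exactly $r$ columns. We have not optimized the threshold \eqref{eq:init} or the absolute constants, and we do not analyze initialization. We also do not revisit the separate results of \citet{MLR} on stochastic gradients and on rank-one population dynamics.

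\section{Conclusion}

Local convergence of BW gradient descent for matrix recovery follows from quadratic growth and one inequality about projecting onto a sphere. The remainder in that inequality involves only bounded weights. No inverse moment of $y_i$ appears, which is why the rank restriction disappears. It would be interesting to know how large the neighborhood of convergence really is.

\begin{thebibliography}{99}\small

\bibitem[Afham(2026)]{Afham}
A.~Afham. Projected Riemannian gradient descent for the Bures-Wasserstein barycenter: dimension-independent linear convergence at unit step size. arXiv:2609.03762, 2026.

\bibitem[Altschuler et~al.(2021)]{Altschuler}
J.~Altschuler, S.~Chewi, P.~Gerber, and A.~Stromme. Averaging on the Bures-Wasserstein manifold: dimension-free convergence of gradient descent. \emph{NeurIPS}, 2021.

\bibitem[Cai and Zhang(2015)]{CZ}
T.~Cai and A.~Zhang. ROP: matrix recovery via rank-one projections. \emph{Ann. Statist.}, 43, 2015.

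\bibitem[Chen et~al.(2015)]{CCG}
Y.~Chen, Y.~Chi, and A.~Goldsmith. Exact and stable covariance estimation from quadratic sampling via convex programming. \emph{IEEE Trans. Inform. Theory}, 61, 2015.

\bibitem[Chewi et~al.(2020)]{Chewi}
S.~Chewi, T.~Maunu, P.~Rigollet, and A.~Stromme. Gradient descent algorithms for Bures-Wasserstein barycenters. \emph{COLT}, 2020.

\bibitem[Fienup(1982)]{Fienup}
J.~Fienup. Phase retrieval algorithms: a comparison. \emph{Applied Optics}, 21, 1982.

\bibitem[Gerchberg and Saxton(1972)]{GS}
R.~Gerchberg and W.~Saxton. A practical algorithm for the determination of phase from image and diffraction plane pictures. \emph{Optik}, 35, 1972.

\bibitem[Kabanava et~al.(2016)]{KKRT}
M.~Kabanava, R.~Kueng, H.~Rauhut, and U.~Terstiege. Stable low-rank matrix recovery via null space properties. \emph{Information and Inference}, 5, 2016.

\bibitem[Kueng et~al.(2017)]{KRT}
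R.~Kueng, H.~Rauhut, and U.~Terstiege. Low rank matrix recovery from rank one measurements. \emph{Appl. Comput. Harmon. Anal.}, 42, 2017.

\bibitem[Maunu and Abreu(2025)]{MA}
T.~Maunu and G.~Abreu. A smoothing Newton method for rank-one matrix recovery. arXiv:2507.23017, 2025.

\bibitem[Maunu et~al.(2022)]{MLR}
T.~Maunu, T.~Le~Gouic, and P.~Rigollet. Bures-Wasserstein barycenters and low-rank matrix recovery. arXiv:2210.14671, 2022. Proceedings version: \emph{AISTATS}, PMLR 206:8183--8210, 2023.

\bibitem[McRae(2025)]{McRae}
A.~McRae. Phase retrieval via overparametrized nonconvex optimization: nonsmooth amplitude loss landscapes. arXiv:2511.19045, 2025.

\bibitem[Mendelson(2015)]{Mendelson}
S.~Mendelson. Learning without concentration. \emph{J. ACM}, 62, 2015.

\bibitem[Mohri et~al.(2018)]{Mohri}
M.~Mohri, A.~Rostamizadeh, and A.~Talwalkar. \emph{Foundations of Machine Learning}. MIT Press, second edition, 2018.

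\bibitem[Tropp(2015)]{Tropp}
J.~Tropp. Convex recovery of a structured signal from independent random linear measurements. In \emph{Sampling Theory, a Renaissance}. Birkh\"auser, 2015.

\bibitem[Tu et~al.(2016)]{Tu}
S.~Tu, R.~Boczar, M.~Simchowitz, M.~Soltanolkotabi, and B.~Recht. Low-rank solutions of linear matrix equations via Procrustes flow. \emph{ICML}, 2016. arXiv:1507.03566.

\bibitem[Vershynin(2018)]{Vershynin}
R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem[Waldspurger(2018)]{Waldspurger}
I.~Waldspurger. Phase retrieval with random Gaussian sensing vectors by alternating projections. \emph{IEEE Trans. Inform. Theory}, 64, 2018. arXiv:1609.03088.

\bibitem[Wang et~al.(2011)]{WXT}
M.~Wang, W.~Xu, and A.~Tang. A unique ``nonnegative'' solution to an underdetermined system: from vectors to matrices. \emph{IEEE Trans. Signal Process.}, 59, 2011.

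\end{thebibliography}

\appendix

\section{Standard Tools}

Besides elementary inequalities, we use three textbook facts. The first two are in \citet[Chapter~4]{Vershynin}. The third is the Rademacher bound combined with the contraction principle \citep[Theorem~3.3 and Lemma~5.7]{Mohri}. Below, $x,x_1,x_2,\dots$ are independent $N(0,I)$ vectors in $\R^d$.
\begin{itemize}
\item[(T1)] For every $N$, $\E\|\sum_{i\le N}(x_ix_i^\top-I)\|\le C(\sqrt{Nd}+d)$. If $n\ge Cd$, then $\frac12I\preceq C_n\preceq2I$ with probability at least $1-e^{-cn}$.
\item[(T2)] There is a set $\mathcal N$ of at most $9^d$ unit vectors such that $\|A\|\le2\max_{a\in\mathcal N}a^\top Aa$ for all $A\in\mathbb S_+^d$.
\item[(T3)] Let $\mathcal K$ be a bounded set of matrices, let $\varphi:\R\to[0,1]$ be $1$-Lipschitz, and let $\varepsilon_i$ be independent uniform signs. For $s>0$, with probability at least $1-e^{-2ns^2}$, every $\Delta\in\mathcal K$ satisfies
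\[
\avg\varphi(x_i^\top\Delta x_i)\ge\E\varphi(x^\top\Delta x)-2\,\E\sup_{A\in\mathcal K}\avg\varepsilon_i\,x_i^\top Ax_i-s.
\]
\end{itemize}

\section{Supplementary Proofs}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}

Section~\ref{subsec:onestep} proves the one-step inequality. Section~\ref{subsec:growth} proves uniqueness and quadratic growth, and Section~\ref{subsec:remainder} bounds the remainder. We combine the three in Section~\ref{subsec:finish}.

\subsubsection{A One-Step Inequality}\label{subsec:onestep}

For $t>0$, define
\[
w_t(x)=\min\Big\{1,\frac{t\|x\|}{\sqrt{x^\top Sx}}\Big\},\qquad R_t=\avg w_t(x_i)\,x_ix_i^\top.
\]

\begin{lem}\label{lem:step}
If $C_n\succeq\frac12I$ and $2D(U)^2\le t^2$, then
\[
D(U^+)^2\le D(U)^2-2G(U)+8\|R_t\|\,D(U)^2.
\]
\end{lem}

\begin{proof}
Let $V$ be aligned with $U$. Fix $i$ and drop it from the notation. We claim that
\begin{equation}\label{eq:pointwise}
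\|p-v\|^2\le\|h\|^2-(\|u\|-\|v\|)^2+4\|h\|^2\min\Big\{1,\frac{\|h\|}{\|v\|}\Big\}.
\end{equation}
If $u=0$, the right side is $4\|v\|^2$ and the claim is clear. Otherwise, let $\theta$ be the angle between $u$ and $v$. The law of cosines gives
\[
\|h\|^2-(\|u\|-\|v\|)^2=2\|u\|\|v\|(1-\cos\theta)=\frac{\|u\|}{\|v\|}\,\|p-v\|^2.
\]
It remains to bound $(1-\|u\|/\|v\|)\|p-v\|^2$. The first factor is at most $\min\{1,\|h\|/\|v\|\}$. Also $\|p-v\|\le\|p-u\|+\|h\|\le2\|h\|$, because $p$ is at least as close to $u$ as $v$ is. This proves \eqref{eq:pointwise}.

Since $\|h_i\|\le D(U)\|z_i\|\le t\|x_i\|$, the minimum in \eqref{eq:pointwise} is at most $w_t(x_i)$. We use \eqref{eq:error} and \eqref{eq:bessel}, and then average \eqref{eq:pointwise} with the help of \eqref{eq:upper}:
\[
D(U^+)^2\le\|U^+-V\|_F^2\le\avg\|p_i-v_i\|^2\le D(U)^2-2G(U)+\frac4n\sum_{i=1}^nw_t(x_i)\|h_i\|^2.
\]
The last term equals $4\Tr(B^\top R_tB)$ for $B=C_n^{-1/2}H$, and $\|B\|_F^2\le2D(U)^2$.
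\end{proof}

\subsubsection{Uniqueness and Quadratic Growth}\label{subsec:growth}

\begin{lem}\label{lem:rip}
If $n\ge Cdr$, then with probability at least $1-e^{-cn}$ we have $\frac12I\preceq C_n\preceq2I$ and
\[
\avg|x_i^\top\Delta x_i|\ge\frac{\|\Delta\|_F}{200}
\]
for every symmetric $\Delta$ with at most $r$ negative eigenvalues.
\end{lem}

\begin{proof}
The bound on $C_n$ is (T1). Normalize $\|\Delta\|_F=1$ and split $\Delta=\Delta_+-\Delta_-$ into its positive and negative parts, so that $\Tr\Delta_-\le\sqrt r$. If $\Tr\Delta_+\ge6\sqrt r$, the average is at least $\Tr(C_n\Delta)\ge3\sqrt r-2\sqrt r\ge1$. Otherwise, $\Delta$ lies in
\[
\mathcal K=\{A=A^\top:\ \|A\|_F=1,\ \|A\|_*\le7\sqrt r\}.
\]

We apply (T3) to $\mathcal K$ with $\varphi(q)=\min\{|q|,1\}$ and $s=1/400$. For $\Delta\in\mathcal K$, the variable $q=x^\top\Delta x$ has variance $2$ and fourth central moment $12+48\Tr\Delta^4\le60$. Thus $\E q^2\ge2$ and $(\E q^4)^{1/4}\le|\E q|+2\sqrt2\le(5\,\E q^2)^{1/2}$. By the Paley-Zygmund inequality,
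\[
\E\varphi(q)\ge\Prob\big(q^2\ge\tfrac12\E q^2\big)\ge\frac{(\E q^2)^2}{4\,\E q^4}\ge\frac1{100}.
\]
Next, condition on the signs and apply (T1) to the indices of each sign. This gives
\[
\E\Big\|\sum_{i=1}^n\varepsilon_ix_ix_i^\top\Big\|\le C\sqrt{nd}+\E\Big|\sum_{i=1}^n\varepsilon_i\Big|\le C\sqrt{nd}.
\]
By duality of the nuclear and operator norms, the Rademacher term in (T3) is at most $C\sqrt{dr/n}$. This is at most $1/400$ for $n\ge Cdr$, and $\frac1{100}-\frac1{400}-\frac1{400}=\frac1{200}$.
\end{proof}

\begin{lem}\label{lem:growth}
Let $c_0=4800^{-2}$. On the event of Lemma~\ref{lem:rip}, $S_n$ is the only minimizer of $F$ on $\mathbb S_+^d$, and $G(U)\ge\mu D(U)^2$ for all $U\in\R^{d\times r}$.
\end{lem}

\begin{proof}
For $\Sigma\in\mathbb S_+^d$, let $\Delta=C_n^{-1/2}\Sigma C_n^{-1/2}-S$. Its quadratic form is nonnegative on $\ker S$, so it has at most $r$ negative eigenvalues. Therefore
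\begin{equation}\label{eq:stable}
\|\Sigma-S_n\|_F\le2\|\Delta\|_F\le\frac{400}n\sum_{i=1}^n|z_i^\top\Sigma z_i-y_i|.
\end{equation}
By \eqref{eq:gap}, $S_n$ minimizes $F$, and the right side of \eqref{eq:stable} vanishes at every minimizer. This proves uniqueness.

For the growth bound, note that $S_n$ has the same eigenvalues as $S^{1/2}C_nS^{1/2}$. Hence $\lambda_r(S_n)\ge\lambda_r(S)/2$ and $\Tr S_n\le2\Tr S$. Let $V$ be aligned with $U$ and put $P=U+V$. Then $UU^\top-S_n=\frac12(PH^\top+HP^\top)$. Since $U^\top V$ is symmetric PSD, $P^\top H$ is symmetric and $P^\top P\succeq V^\top V\succeq\lambda_r(S_n)I$. It follows that
\begin{equation}\label{eq:procrustes}
\|UU^\top-S_n\|_F^2=\tfrac12\Tr(P^\top PH^\top H)+\tfrac12\|P^\top H\|_F^2\ge\tfrac14\lambda_r(S)D(U)^2.
\end{equation}

Let $s=\sqrt{2G(U)}$. By \eqref{eq:bessel}, \eqref{eq:upper} and the triangle inequality, $\|U\|_F\le\|V\|_F+s$. If $s\ge\|V\|_F$, then $D(U)\le\|U\|_F+\|V\|_F\le3s$, so $G(U)\ge D(U)^2/18$ and we are done. Otherwise, \eqref{eq:procrustes}, \eqref{eq:stable} and the Cauchy-Schwarz inequality give
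\[
\tfrac12\sqrt{\lambda_r(S)}\,D(U)\le\frac{400}n\sum_{i=1}^n\big|\|u_i\|^2-\|v_i\|^2\big|\le400s\,(\|U\|_F+\|V\|_F)\le1200s\|V\|_F\le2400\sqrt{G(U)\Tr S}.\qedhere
\]
\end{proof}

\subsubsection{The Remainder}\label{subsec:remainder}

\begin{lem}\label{lem:remainder}
Let $\delta\in(0,1]$ and $t=c(\delta\mu)^2\sqrt{\lambda_1(S)/d}$ with $c$ small enough. Then
\[
\Prob(\|R_t\|>\mu/8)\le\delta\min\{d,\,9^de^{-\mu n/256}\}.
\]
\end{lem}

\begin{proof}
Write $w=w_t(x)$ and $\tau=t/\sqrt{\lambda_1(S)}\le1$. Let $g$ be the coordinate of $x$ along a top eigenvector of $S$, and let $x'$ be the orthogonal component, which is independent of $g$. Since $x^\top Sx\ge\lambda_1(S)g^2$, we have $w^2\le\tau^2+\min\{1,\tau^2\|x'\|^2/g^2\}$. The density of $g$ is at most $1/2$, and $\int_\R\min\{1,s^2/g^2\}\,dg=4s$ for $s\geq 0$. Hence
\[
\E w^2\le\tau^2+2\tau\,\E\|x'\|\le3\tau\sqrt d\le(\delta\mu/512)^2.
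\]
By the Cauchy-Schwarz inequality, $\E\Tr R_t=\E[w\|x\|^2]\le\delta\mu d/8$. Markov's inequality gives the bound $\delta d$.

For the other bound, fix a unit vector $a$. Since $0\le w\le1$, convexity gives $e^{wq}\le1+we^q$ for all real $q$. Also $\E e^{\langle a,x\rangle^2/4}=\sqrt2$. By the Cauchy-Schwarz inequality again,
\[
\E e^{w\langle a,x\rangle^2/8}\le1+2^{1/4}(\E w^2)^{1/2}\le e^{\delta\mu/256}.
\]
Put $X=\frac n8a^\top R_ta\ge0$ and $b=\mu n/256$, so that $\E e^X\le e^{\delta b}$ by independence. Markov's inequality for $e^X-1$ yields
\[
\Prob(a^\top R_ta>\mu/16)=\Prob(X>2b)\le\frac{e^{\delta b}-1}{e^{2b}-1}\le\delta\,\frac{e^b-1}{e^{2b}-1}\le\delta e^{-b}.
\]
A union bound over the net in (T2) finishes the proof.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:main}}\label{subsec:finish}

Part 1 is contained in Lemma~\ref{lem:growth}. For part 2, take $t$ from Lemma~\ref{lem:remainder}. With the stated probability, the event of Lemma~\ref{lem:rip} holds and $\|R_t\|\le\mu/8$. Lemmas~\ref{lem:step} and~\ref{lem:growth} then give
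\[
D(U^+)^2\le(1-2\mu+\mu)D(U)^2=(1-\mu)D(U)^2\qquad\text{whenever }2D(U)^2\le t^2.
\]
For small enough $c$, condition \eqref{eq:init} implies $G(U_0)\le\mu t^2/2$. Lemma~\ref{lem:growth} gives $D(U_0)^2\le G(U_0)/\mu\le t^2/2$, and \eqref{eq:rate} follows by induction on $k$. \qed

\subsection{Proof of Proposition~\ref{pro:lower}}

We show that one long sensing vector creates an approximate fixed point near the solution. By rotation invariance, assume that $S=WW^\top$ with $W=[I_r\ \ 0]^\top$. We use the factor $V=C_n^{1/2}W$, so that $v_i=W^\top x_i$. Let $e$ be the last coordinate vector and $L=\sqrt{3/r}$. Condition on the event
\[
L\sqrt n\le\langle e,x_1\rangle\le L\sqrt n+1.
\]
It has probability $\exp(-(\frac3{2r}+o(1))n)$ and is independent of all other coordinates of the sample, including $v_1$. All limits below are in conditional probability. In particular, $x_1/\sqrt n\to Le$ and $C_n\to I+L^2ee^\top$.

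Write $U_k=C_n^{1/2}(W+B_k/\sqrt n)$. At step $k$ we have $h_i=B_k^\top x_i/\sqrt n$, and \eqref{eq:error} becomes
\begin{equation}\label{eq:rescaled}
C_nB_{k+1}=\frac1{\sqrt n}\sum_{i=1}^nx_i(p_i-v_i)^\top.
\end{equation}
Start from $B_0=B:=-\frac3{2L}ev_1^\top$. We claim that $B_k\to B$ for each fixed $k$. Suppose this holds for $k$. Then $u_1\to-v_1/2$ and $p_1\to-v_1$, so the term $i=1$ in \eqref{eq:rescaled} tends to $-2Lev_1^\top=\frac4rB$.

For $i\ge2$, let $Q_i=I_r-v_iv_i^\top/\|v_i\|^2$. Then
\[
\|p_i-v_i-Q_ih_i\|\le C\|h_i\|\min\{1,\|h_i\|/\|v_i\|\}.
\]
This follows from Taylor's theorem if $\|h_i\|\le\|v_i\|/2$, and from $\|p_i-v_i\|\le2\|v_i\|$ otherwise. On the event $\|B_k\|\le b$, these errors contribute at most $\frac{Cb}n\sum_{i\ge2}\|x_i\|^2w_{b/\sqrt n}(x_i)$ to \eqref{eq:rescaled}. The mean of this bound tends to $0$ by dominated convergence. Since $B_k$ is bounded in probability, the errors vanish in the limit.

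The linear terms sum to $\frac1n\sum_{i\ge2}x_ix_i^\top B_kQ_i$. We apply the law of large numbers to the linear maps $A\mapsto x_ix_i^\top AQ_i$. The coordinate $\langle e,x_i\rangle$ is independent of the others and $\E Q_i=(1-\frac1r)I_r$, so this sum tends to $(1-\frac1r)B$. Altogether,
\[
C_nB_{k+1}\to\Big(1+\frac3r\Big)B=(I+L^2ee^\top)B,
\]
which proves the claim.

By \eqref{eq:upper}, for each fixed $k$,
\begin{align*}
nD(U_k)^2&\ge(\|u_1\|-\|v_1\|)^2\to\tfrac14\|v_1\|^2,\\
2nG(U_0)&\le nD(U_0)^2\le\Tr(B^\top C_nB)\to\tfrac34(r+3)\|v_1\|^2.
\end{align*}
Thus $G(U_0)\to0$, and $D(U_k)^2>G(U_0)/(2r+6)$ with conditional probability tending to $1$. Also $U_0^\top U_0\to I_r$. It remains to choose $k$ with $K(1-\mathcal C)^k\le1/(2r+6)$. \qed

\end{document}
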